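\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\cond}{\,|\,}
\DeclareMathOperator{\co}{co}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\title{A Direct Comparison of Superposition Coding Schemes
for Two-Receiver Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A superposition code can be built from two independent codebooks, as in
Cover's scheme, or from a separate satellite codebook for each cloud center,
as in Bergmans's scheme. Wang, \c{S}a\c{s}o\u{g}lu, Bandemer, and Kim proved
that for two-receiver discrete memoryless broadcast channels, the rate region
of the first scheme includes that of the second, strictly so for some
channels. This paper gives a short, self-contained proof. One auxiliary random
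variable is taken to be a large random table and the other an address in it.
The only constraint that Cover's scheme adds to Bergmans's then becomes
redundant. The proof needs neither a comparison of the two receivers nor time
sharing.
\end{abstract}

\section{Introduction}

Superposition coding sends two messages as two layers of one signal.
Cover~\cite{Cover1972} proposed it for the broadcast channel, and the work of
Bergmans~\cite{Bergmans1973} and Gallager~\cite{Gallager1974} showed that it
achieves the capacity region when the channel is degraded.

Cover and Bergmans generate their codebooks differently. Cover draws one
codebook for each message and combines the two symbol by symbol, so that every
cloud of codewords is an image of the same codebook. Bergmans draws the cloud
centers and then a fresh satellite codebook around each of them. Wang,
\c{S}a\c{s}o\u{g}lu, Bandemer, and Kim~\cite{WSBK2013} call these schemes
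\emph{homogeneous} and \emph{heterogeneous}, respectively. They proved that
for two-receiver discrete memoryless broadcast channels, the homogeneous rate
region includes the heterogeneous one and can be strictly larger. Earlier,
Bandemer, El~Gamal, and Kim~\cite{BEK2015} had identified the homogeneous
region under maximum likelihood decoding and noted that it includes the
classical superposition coding inner bound.

The proof in~\cite{WSBK2013}, the only published one that we know of, has
three cases, according to which receiver is stronger before and after
conditioning on the cloud center. In each case it determines the shape of the
heterogeneous region and covers it by a convex hull of homogeneous regions.
These come from two single-user distributions and a third distribution
supplied by the functional representation
lemma~\cite[p.~626]{ElGamalKim2011}.

We show instead that the homogeneous scheme can imitate the heterogeneous one.
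Each symbol of the fine layer is a random table of channel inputs, and each
symbol of the coarse layer is an address in that table. If the table is large,
then knowing it without the address says almost nothing about the channel
input, and the heterogeneous rate constraints imply the homogeneous ones
directly. The shapes of the regions play no role. The conclusion is also
somewhat stronger, since the inclusion holds before convex hulls are taken.

The ingredients are classical. Function-valued auxiliary random variables go
back to Shannon~\cite{Shannon1958}, and a table with a single column is a
standard proof of the functional representation lemma. Attaching a uniform
index to an auxiliary random variable without changing the mutual information
terms is a device used for outer bounds by Nair and
El~Gamal~\cite{NairElGamal2007} and by Nair and Wang~\cite{NairWang2008}. The
near independence of a long random list and a randomly chosen entry is the
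simplest form of Wyner's soft covering~\cite{Wyner1975}. Our contribution is
to use these ideas to prove the inclusion. The example showing strictness is
taken from~\cite{WSBK2013}.

Section~\ref{sec:regions} recalls the two schemes and their rate regions.
Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:discussion} comments on the proof. Our notation is that
of~\cite{ElGamalKim2011}. In particular, $[1:N]=\{1,\dots,N\}$. All alphabets
are finite, and rates are nonnegative and measured in bits.

\section{Rate Regions for the Two-Receiver BC}
\label{sec:regions}

Let $p(y_1,y_2|x)$ be a discrete memoryless broadcast channel (BC). There are
two independent uniform messages, and receiver $j=1,2$ must recover
$M_j\in[1:2^{nR_j}]$ from $Y_j^n$. The outputs depend on auxiliary random
variables only through the input $X$.

The regions below are those of~\cite{WSBK2013}. Their achievability and their
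relation to maximum likelihood decoding are treated in~\cite{BEK2015,WSBK2013};
the theorem concerns the regions themselves, and we use only their
definitions. The definitions in~\cite{WSBK2013} mix strict and weak
inequalities, while the proof there treats all of them as weak. We use weak
inequalities and take no closures. Section~\ref{sec:discussion} covers the
version in which all inequalities are strict.

\subsection{Homogeneous Superposition Coding ($UV$ Scheme)}

Let $\Pc_{UV}$ be the set of pmfs $q(u,v,x)$ under which $U$ and $V$ are
independent and $X$ is a function $x(U,V)$. The scheme draws independent
sequences $u^n(m_1)$ and $v^n(m_2)$ with i.i.d.\ symbols from $q(u)$ and
$q(v)$, and sends $x(u_i(m_1),v_i(m_2))$ at time $i$. Its region $\Rr_{UV}(q)$
consists of the pairs $(R_1,R_2)$ that satisfy both
\begin{equation}
\label{eq:uv1}
R_1\le I(U;Y_1)\quad\text{or}\quad
\left\{\begin{aligned}
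R_1+R_2&\le I(X;Y_1)\\
R_1&\le I(X;Y_1\cond V)
\end{aligned}\right.
\end{equation}
and
\begin{equation}
\label{eq:uv2}
R_2\le I(V;Y_2)\quad\text{or}\quad
\left\{\begin{aligned}
R_1+R_2&\le I(X;Y_2)\\
R_2&\le I(X;Y_2\cond U).
\end{aligned}\right.
\end{equation}
Writing $\co$ for the convex hull, define
\[
\Rr_{UV}=\co\bigg(\bigcup_{q\in\Pc_{UV}}\Rr_{UV}(q)\bigg).
\]

\subsection{Heterogeneous Superposition Coding ($UX$ Scheme)}

Let $\Pc_{UX}$ be the set of all pmfs $p(u,x)$. The scheme draws independent
cloud centers $u^n(m_1)$ with i.i.d.\ symbols from $p(u)$. Given the centers,
it draws all codeword symbols $x_i(m_1,m_2)$ independently from
$p(x|u_i(m_1))$. Its region $\Rr_{UX}(p)$ consists of the pairs that satisfy
both
\begin{equation}
\label{eq:ux1}
R_1\le I(U;Y_1)\quad\text{or}\quad R_1+R_2\le I(X;Y_1)
\end{equation}
and
\begin{equation}
\label{eq:ux2}
\left\{\begin{aligned}
R_1+R_2&\le I(X;Y_2)\\
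R_2&\le I(X;Y_2\cond U).
\end{aligned}\right.
\end{equation}
Define
\[
\Rr_{UX}=\co\bigg(\bigcup_{p\in\Pc_{UX}}\Rr_{UX}(p)\bigg).
\]
Exchanging $(U,R_1,Y_1)$ with $(V,R_2,Y_2)$ gives the regions $\Rr_{VX}(p)$
and $\Rr_{VX}$, for which the cloud centers carry $M_2$.

Observe that \eqref{eq:ux2} is the second alternative in \eqref{eq:uv2}, and
that \eqref{eq:ux1} differs from \eqref{eq:uv1} only in lacking the constraint
\begin{equation}
\label{eq:extra}
R_1\le I(X;Y_1\cond V).
\end{equation}
The proof consists of making this constraint redundant.

\section{Main Result}
\label{sec:main}

The first two sentences of the following statement are
\cite[Theorem~1]{WSBK2013}. The third is the refinement that our proof gives.

\begin{theorem}
\label{thm:main}
For every two-receiver discrete memoryless broadcast channel,
\begin{equation}
\label{eq:main}
\co\big(\Rr_{UX}\cup\Rr_{VX}\big)\subseteq\Rr_{UV}.
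\end{equation}
For some channels the two sides differ. Furthermore, each pair in
$\Rr_{UX}(p)$ or $\Rr_{VX}(p)$ lies in $\Rr_{UV}(q)$ for some $q\in\Pc_{UV}$,
which may depend on the pair, with $q(x)=p(x)$.
\end{theorem}

\begin{proof}
The last claim implies \eqref{eq:main}, and by symmetry we need only prove it
for $(R_1,R_2)\in\Rr_{UX}(p)$. We may assume $R_2>0$. Indeed, \eqref{eq:ux1}
implies $R_1\le I(X;Y_1)$, so a pair with $R_2=0$ is covered by taking $U=X$
and $V$ constant.

Let $V$ be a random table with a row for each $u$ in the support of $p(u)$,
with $N$ columns, and with independent entries
\[
V(u,w)\sim p(x|u),\qquad w\in[1:N].
\]
Pick a row $U\sim p(u)$ and a uniform column $W$, independently of each other
and of the table, and set
\[
U'=(U,W),\qquad X=V(U,W).
\]
The address $U'$ and the table $V$ are independent and together determine $X$.
Hence the pmf $q_N$ of $(U',V,X)$ belongs to $\Pc_{UV}$.

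Given any value of $W$, the pair $(U,X)$ has pmf $p(u,x)$. Thus $W$ is
independent of $(U,X,Y_1,Y_2)$, and the rate pair satisfies \eqref{eq:ux1} and
\eqref{eq:ux2} under $q_N$ with $U'$ in place of $U$.

Given the table, $X$ has pmf
\[
\pi_N(x)=\frac1N\sum_{w=1}^N
\bigg[\sum_u p(u)\,\mathbf{1}\{V(u,w)=x\}\bigg].
\]
The bracketed terms are i.i.d.\ with mean $p(x)$, so $\pi_N(x)\to p(x)$ in
probability by the law of large numbers. The mutual information $\phi(\pi)$
across the channel $p(y_1|x)$ is a bounded continuous function of the input
pmf $\pi$. Therefore, as $N\to\infty$,
\begin{equation}
\label{eq:limit}
I(X;Y_1\cond V)=\mathsf{E}\,\phi(\pi_N)\longrightarrow I(X;Y_1).
\end{equation}
Fix $N$ such that $I(X;Y_1\cond V)\ge I(X;Y_1)-R_2$. Then
$R_1+R_2\le I(X;Y_1)$ implies \eqref{eq:extra}, so \eqref{eq:ux1} implies
\eqref{eq:uv1}. Since \eqref{eq:ux2} implies \eqref{eq:uv2}, we conclude that
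$(R_1,R_2)\in\Rr_{UV}(q_N)$.

For strictness, following~\cite{WSBK2013}, let $X=(X_1,X_2)$ be a pair of bits
and let $Y_j=X_j$. By \eqref{eq:ux2} and its counterpart for $\Rr_{VX}$, the
left side of \eqref{eq:main} lies in the half-plane $R_1+R_2\le1$. If $U=X_1$
and $V=X_2$ are independent and uniform, then $I(U;Y_1)=I(V;Y_2)=1$, so
$(1,1)\in\Rr_{UV}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof above does not depend on the following remarks.

\emph{The codebooks.}
Fix the block length $n$ and the number $K$ of clouds, and generate a
homogeneous codebook from $q_N$. With probability at least
$1-n\binom{K}{2}/N$, no two clouds select the same column at the same time.
This event is independent of the rows and the tables. When it occurs, all
codeword symbols are read from different table entries, so the conditional
distribution of the codewords is exactly that of the heterogeneous scheme.
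Thus, at each block length, Bergmans's ensemble is a limit of Cover's
ensembles. This bound is useful only if $N$ grows with the code. The proof
shows that for a given rate pair, one fixed $N$ is enough.

\emph{Strict inequalities.}
The theorem also holds if all inequalities in \eqref{eq:uv1}--\eqref{eq:ux2}
are strict. The second alternative in \eqref{eq:ux1} then gives
$R_1<I(X;Y_1)$, so \eqref{eq:limit} yields $R_1<I(X;Y_1\cond V)$ for large
$N$, and $R_2=0$ needs no separate treatment. In the example, replace $(1,1)$
by $(3/4,3/4)$.

\emph{Time sharing.}
The argument of~\cite{WSBK2013} corresponds to stopping at $N=1$ and covering
the remaining pairs by time sharing. It too becomes shorter when applied to
one pair at a time. A pair in $\Rr_{UX}(p)$ with $R_1\le I(U;Y_1)$ lies in
$\Rr_{UV}(q_1)$. Any other pair has sum rate
$R\le\min\{I(X;Y_1),I(X;Y_2)\}$, and so is a convex combination of the
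single-user pairs $(R,0)$ and $(0,R)$. This gives \eqref{eq:main}, though not
the last claim of the theorem.

\emph{More receivers.}
The pmf $q_N$ does not depend on the channel. Suppose that there are finitely
many receivers, each requesting one of the two messages, and define the
regions by imposing the appropriate condition among
\eqref{eq:uv1}--\eqref{eq:ux2} at every receiver. The proof of the inclusion
in Section~\ref{sec:main} still applies, with $N$ chosen large enough for all
receivers of $M_1$. The time-sharing argument does not carry over in this way,
because those receivers may satisfy different alternatives in \eqref{eq:ux1}.

\end{document}
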